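# Finite Sample Performance Guarantees of Fusion Networks for Function Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ function estimators that are combined by a tree of fusers. Each fuser is trained on a common sample of size $l$ and sees only the estimators below it. We ask how closely such a network can match the best estimator, and show that the answer is determined by the Horton–Strahler number $S$ of the tree. With the best convex combination fusers, the probability of an error more than $\epsilon$ above that of the best estimator decays exponentially in $l$, with exponent of order $\max\{\epsilon/S,\epsilon^2\}$. The order $\epsilon/S$ is attained by an explicit rule that passes one function and one number along each link. Its guarantee holds even when the estimators are computed from the same sample. For small $\epsilon$, arbitrary real weights can improve the exponent by at most a factor of order $\ln(2S)$.

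In particular, a serial network attains the optimal sample size $O(\epsilon^{-1}\ln(N/\delta))$ of centralized aggregation, although it sees each estimator once and never revisits it. Least squares fusers in a long serial network need order $\epsilon^{-2}$ examples. A balanced binary network of convex fusers loses a factor of order $\ln N$ in the exponent, however its nodes are trained.

**Index terms:** function estimation, fusion networks, model selection aggregation, PAC learning, Strahler number, error exponents.

## 1 Introduction

Fused systems are often built in stages. A new estimation method appears and is combined with the system already in use, or separate groups fuse their own methods and later combine the results. Rao [1] proposed minimizing empirical error over a fuser class with the *isolation property*, meaning that the class contains each coordinate projection. He envisaged a system that keeps up with the best available method at all times, by retraining the fuser whenever a method is added.

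The isolation property is preserved under composition. A tree of such fusers therefore has empirical error no larger than that of any estimator, without any retraining. This suggests that the architecture should not matter. We show that it does matter for the expected error, and we determine how.

We are given an independent and identically distributed sample $(X_1,Y_1),\dots,(X_l,Y_l)$, with $Y\in[0,1]$ and unknown distribution. The expected and empirical errors of a function $g$ are
$$I(g)=E\,(g(X)-Y)^2,\qquad \hat I(g)=\frac1l\sum_{j=1}^l(g(X_j)-Y_j)^2 .$$
Given estimators $\hat f_1,\dots,\hat f_N$ with values in $[0,1]$, we want a fused function $g$ such that
$$P\Big[I(g)>\min_i I(\hat f_i)+\epsilon\Big]\le\delta. \tag{1.1}$$
Our guarantees allow noisy labels. Our lower bounds hold already in the noise-free case $Y=f(X)$ of [1], with estimators that do not depend on the sample.

The centralized problem for fixed estimators is known as model selection aggregation. Its optimal sample size has order $\epsilon^{-1}\ln(N/\delta)$ [2, 3]. This is attained by the star algorithm [3], by a two-stage least squares method [4], and by $Q$-aggregation [5, 6]. These methods treat all estimators jointly or scan them at least twice. Our serial rule is, to our knowledge, the first to attain this sample size in one pass.

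Høgsgaard, Rebeschini and Wegel [7] recently proved that exponential weights are optimal in expectation. These weights can be computed on any tree, but they are suboptimal in probability [7, 8]. The effect of architecture thus appears when a confidence level is required, as in (1.1).

The role of architecture is a classical subject in decentralized detection. There, sensors make their own observations and send quantized messages. Trees of bounded height can match the parallel configuration [9], whereas long serial networks perform poorly [10]. In our problem the serial network is optimal. Kearns, Roth and Ryu [11] study networks of least squares learners with distributed features, and compare them with the best linear predictor on all features. We compare with the best estimator, and we optimize over the training rule.

Section 2 gives the fusion rule and its guarantee. Section 3 proves the matching lower bound for convex combinations, and Section 4 treats arbitrary linear combinations. Section 5 examines least squares fusers. Two auxiliary inequalities are proved in the Appendix. All functions and training rules are assumed measurable.

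## 2 Fused Network Versus Best Estimator

**Definition 2.1.** A *fusion network* is a rooted tree $T$ with $N\ge2$ leaves, in which each internal node has at least two children. Leaf $i$ outputs $\hat f_i$. An internal node $v$ outputs a combination $g_v$ of the outputs of its children.

The *Strahler number* $S(v)$ of a leaf is $0$. For an internal node it is the maximum of the children's Strahler numbers, increased by one if at least two children attain the maximum. We write $S$ for its value at the root.

This parameter originates in hydrology and also counts the registers needed to evaluate an arithmetic expression [12]. It equals $1$ for the *parallel* network, which has one internal node. It also equals $1$ for the *serial* network, in which each node combines the previous output with one new estimator. For the balanced binary tree it equals $\log_2N$, the largest possible value.

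**Definition 2.2.** A training procedure is *local* if the weights used at each node $v$ depend only on:

- the tree, $l$, $\epsilon$, and a random seed shared by all nodes;
- the labels $Y_j$;
- the values $\hat f_i(X_j)$ for the leaves $i$ below $v$.

It is *convex* if each node forms a convex combination. It is *linear* if arbitrary real weights and a constant term are allowed.

Thus a node may use all the sample values in its subtree. It must, however, commit to its output without seeing the other estimators.

Write $\|h\|^2=E\,h(X)^2$ and $\|h\|_l^2=l^{-1}\sum_jh(X_j)^2$. Our rule has one parameter $\eta>0$.

**Fusion rule.** Each node passes up a pair $(g,b)$ consisting of a function and a score. Leaf $i$ passes up $(\hat f_i,\hat I(\hat f_i))$. A node that receives $(g_1,b_1)$ and $(g_2,b_2)$ computes $d=\|g_1-g_2\|_l$.

- If $|b_1-b_2|\ge\eta d$, it passes up a pair with the smaller score.
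- Otherwise it passes up
$$g=(1-\alpha)g_1+\alpha g_2,\qquad b=\frac{b_1+b_2-\eta d}{2},\qquad\text{where }\alpha=\frac12+\frac{b_1-b_2}{2\eta d}.$$

A node with more than two children merges them one at a time, starting with a child of largest Strahler number.

If a pair is viewed as a ball with center $g$ and radius $(1-b)/\eta$, the rule replaces two balls by the smallest ball containing them. This operation is familiar from streaming geometry [13]. Our analysis compares the score with the functional of $Q$-aggregation [5, 6].

Let $\mathcal N(\zeta,\mathcal F)$ denote the covering number of $\mathcal F$ at radius $\zeta$ in the supremum metric, with centers in $\mathcal F$.

**Theorem 2.1.** *Let $\hat f_i$ take values in a fixed class $\mathcal F_i$ of functions into $[0,1]$. It may be randomized and may depend on the sample in any way. Let $0<\epsilon\le1$, and use the fusion rule with $\eta^2=\epsilon/(5S)$. Then, except with probability*
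$$2\sum_{i=1}^N\mathcal N\!\Big(\frac{\epsilon}{100S},\mathcal F_i\Big)\,e^{-l\epsilon/(120S)},$$
*we have $I(g_v)\le I(\hat f_i)+\epsilon$ for every node $v$ and every leaf $i$ below $v$.*

**Proof.** Merging children in the stated order gives a binary tree with the same Strahler number. We may therefore assume that $T$ is binary.

Write $g_v=\sum_i\lambda_i\hat f_i$, where $\lambda$ is the resulting probability vector on the leaves below $v$. Define
$$V_v=\sum_i\lambda_i\|\hat f_i-g_v\|_l^2,\qquad J_v=\sum_i\lambda_i\hat I(\hat f_i)-\tfrac12V_v .$$
We first prove two deterministic inequalities:
$$b_v+\eta\|g_v-\hat f_i\|_l\le\hat I(\hat f_i)\quad\text{for each leaf $i$ below $v$}, \tag{2.1}$$
$$J_v\le b_v+2\eta^2S(v). \tag{2.2}$$
Both hold at leaves. At an internal node, regard the first case of the rule as $\alpha\in\{0,1\}$. In both cases,
$$b+\eta\alpha d\le b_1,\qquad b+\eta(1-\alpha)d\le b_2,\qquad b=(1-\alpha)b_1+\alpha b_2-2\eta\alpha(1-\alpha)d .$$
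The first two relations and the triangle inequality give (2.1) by induction.

For (2.2), note that $V=(1-\alpha)V_1+\alpha V_2+\alpha(1-\alpha)d^2$. Hence
$$J-b=(1-\alpha)(J_1-b_1)+\alpha(J_2-b_2)+\alpha(1-\alpha)\big(2\eta d-d^2/2\big).$$
The last factor is at most $2\eta^2$. If the children have Strahler numbers $S_1$ and $S_2$, then
$$\frac{J-b}{2\eta^2}\le(1-\alpha)S_1+\alpha S_2+\alpha(1-\alpha).$$
When $S_1=S_2$, this is at most $S_1+1$. When $S_1>S_2$, it is at most $S_1-\alpha+\alpha(1-\alpha)\le S_1$. The remaining case is symmetric, so (2.2) follows.

Let $\zeta=\eta^2/20=\epsilon/(100S)$, and take a $\zeta$-cover of $\bigcup_i\mathcal F_i$ of size at most $\Gamma=\sum_i\mathcal N(\zeta,\mathcal F_i)$. Apply Lemma 6.1 to each ordered pair in the cover. Moving two functions to the cover changes each error by at most $2\zeta$, each distance by at most $2\zeta$, and each squared distance by at most $4\zeta$. Therefore, except with probability $3\Gamma^2e^{-l\eta^2/12}$, all $h,h'\in\bigcup_i\mathcal F_i$ satisfy
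$$I(h)-I(h')\le\hat I(h)-\hat I(h')+\eta\|h-h'\|_l+\eta^2, \tag{2.3}$$
$$\|h-h'\|^2\ge\tfrac34\|h-h'\|_l^2-\eta^2. \tag{2.4}$$

On this event, use the identity
$$I(g_v)=\sum_j\lambda_jI(\hat f_j)-\frac12\sum_{j,k}\lambda_j\lambda_k\|\hat f_j-\hat f_k\|^2 .$$
By (2.4), the subtracted term is at least $\frac34V_v-\frac12\eta^2$. Also,
$$\sum_j\lambda_j\|\hat f_j-\hat f_i\|_l\le\sqrt{V_v}+\|g_v-\hat f_i\|_l .$$
Thus (2.3) gives
$$I(g_v)-I(\hat f_i)\le\Big[J_v+\eta\|g_v-\hat f_i\|_l-\hat I(\hat f_i)\Big]+\Big[\eta\sqrt{V_v}-\tfrac14V_v\Big]+\tfrac32\eta^2 .$$
The first bracket is at most $2S\eta^2$ by (2.1) and (2.2). The second is at most $\eta^2$. The total is at most $5S\eta^2=\epsilon$.

Finally, a probability bounded by $3\Gamma^2e^{-l\eta^2/12}$ is also bounded by the square root of this quantity. $\square$

The bound has the form sought in [1], a sum of one term for each estimator. Its exponent is linear in $\epsilon$, and no cover size of a fuser class appears. For fixed estimators the classes are singletons, and we obtain the following.

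**Corollary 2.1.** *For fixed estimators, (1.1) holds whenever $l\ge120\,S\,\epsilon^{-1}\ln(2N/\delta)$.*

In the serial network, $\eta$ does not depend on $N$. Training takes $O(l)$ operations per estimator. It needs only the labels, the current fused values on the sample, and one score. The guarantee holds simultaneously after every arrival.

No procedure, even a centralized one, has an exponent of larger order than $\epsilon$. To see this, let $\epsilon<1/8$ and give a point $x_0$ mass $8\epsilon$. Let all estimators be exact elsewhere, with some predicting $0$ at $x_0$ and some predicting $1$. If $x_0$ is not sampled, then for one of the choices $f(x_0)\in\{0,1\}$ the prediction there errs by at least $1/2$ with probability at least $1/2$. Hence
$$\delta\ge\tfrac12(1-8\epsilon)^l. \tag{2.5}$$

## 3 Networks of Convex Combinations

We now show that the factor $S$ is necessary. Call a local procedure a *second moment procedure* if each node's weights are a deterministic function of the numbers
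$$\frac1l\sum_j(\hat f_i(X_j)-Y_j)(\hat f_k(X_j)-Y_j),$$
for leaves $i,k$ below it. Our rule, least squares and exponential weights are all of this type, with deterministic tie-breaking.

**Theorem 3.1.** *Let $0<\epsilon\le2^{-10}$ and $s=\min\{S,\lfloor2^{-10}/\epsilon\rfloor\}$.*

*(i) There is $c(s,\epsilon)>0$ with the following property. For every $l$ and every local convex procedure, there are a distribution with $Y=f(X)$ and fixed estimators for which the probability in (1.1) is at least*
$$c(s,\epsilon)\,e^{-800\,l\epsilon/s}.$$

*(ii) For a convex second moment procedure and even $l$, the same conclusion holds with the bound $(l+1)^{-1}e^{-100\,l\epsilon/s}$.*

The proof places the estimators on a circle, at integer multiples of a small angle $u$. Whatever the nodes do, we can rotate sibling subtrees so that their outputs nearly coincide. Averaging then gains only $O(su^2)$, while one estimator ends up at angular distance about $2su$ from the output. Tilting the distribution by order $u$ makes that estimator better by order $su^2$.

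**Proof.** Put $u=2\sqrt{\epsilon/s}$, $\tau=10u$ and $\beta=\epsilon/(4s)$. Then $su\le1/16$.

*Step 1: a family of problems.* A *configuration* assigns an integer offset $\phi_i$ to each leaf and marks some edges as noisy.

Generate an angle $\Theta$ uniformly on the circle at the root, and copy it down the tree. On each noisy edge, independently with probability $\beta$, replace it by a fresh uniform angle. Let $X$ be the vector of all these angles, and let $\Theta_i$ be the angle at leaf $i$. Set
$$Y=\tfrac12,\qquad \hat f_i(X)=\tfrac12+\tfrac12\cos(\Theta_i-u\phi_i).$$
The joint law of the estimator outputs in a subtree is unchanged if all its offsets are shifted by a constant. It is also unchanged if they are all negated, which we call reflection. By locality, neither operation changes the law of the weights computed in that subtree.

*Step 2: choosing a configuration.* Fix the random seed. Define $p_0=1$ and $p_k=\frac12p_{k-1}^{2/\beta}$. We claim that a subtree of Strahler number at least $k$ has a configuration with these properties:

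- Each path from its root to a leaf has at most $k$ noisy edges.
- Some leaf has offset $-2k$.
- With probability at least $p_k$, the weights $\lambda_i$ of its output satisfy
$$\Big|\sum_i\lambda_i\phi_i\Big|\le1,\qquad\sum_i\lambda_i\phi_i^2\le4k. \tag{3.1}$$

We use induction on the subtree. For $k=0$, take all offsets to be zero. If a child has Strahler number at least $k$, use its configuration and give all other leaves offset zero. Convex combination preserves (3.1).

Otherwise two children have Strahler number $k-1$. Take their configurations and reflect the second. Then shift the first by $-1$ and the second by $+1$. Make the edges to these two children noisy, and give all remaining leaves offset zero. There are now leaves with both offsets $\pm(2k-1)$.

Apply Lemma 6.2 to the conditional probabilities of the two children's events, given their respective samples of angles. Both events occur with probability at least $p_{k-1}^{2/\beta}$. When they do, the parent's weights satisfy
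$$m:=\sum_i\lambda_i\phi_i\in[-2,2],\qquad\sum_i\lambda_i\phi_i^2\le4(k-1)+2+1=4k-1 .$$
After reflecting the entire configuration if necessary, these inequalities hold together with $m\ge0$ with probability at least $p_k$.

Now subtract $1$ from every offset. The mean lies in $[-1,1]$, the second moment is at most $4k-2m\le4k$, and a leaf has offset $-2k$. This proves the claim.

Apply the claim at the root with $k=s$. The children used in the construction can be chosen in advance, and only $2^s-1$ reflection decisions depend on the seed. Averaging over the seed gives a single configuration for which the event $A$ described by (3.1) has probability at least $p=2^{-2^s}p_s$.

*Step 3: tilting the distribution.* Give the root angle density $1+\tau\sin2\Theta$ relative to the uniform law. First suppose that no angle is ever resampled. A convex combination then has error
$$\frac{x^2+y^2+\tau xy}{8},\qquad x=\sum_i\lambda_i\cos(u\phi_i),\quad y=\sum_i\lambda_i\sin(u\phi_i). \tag{3.2}$$
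On $A$, the inequalities $\cos t\ge1-t^2/2$ and $|\sin t-t|\le t^2/2$ give
$$x^2\ge1-4su^2,\qquad |y|\le u+2su^2\le9u/8 .$$
The leaf with offset $-2s$ has error
$$\frac{1-(\tau/2)\sin(4su)}8\le\frac{1-1.96\,\tau su}{8}.$$
The excess error of the output is therefore at least
$$\frac{\tau u(1.96s-1.125)-4su^2}{8}\ge\frac{su^2}{2}=2\epsilon .$$
Resampling affects a given leaf with probability at most $s\beta$, so it changes the error of any convex combination by at most $s\beta$. The actual excess error on $A$ is at least $2\epsilon-2s\beta>\epsilon$.

Let $P_0$ and $P_\tau$ be the laws of the sample before and after tilting. By symmetry,
$$E_0\frac1{1+\tau\sin2\Theta}=E_0\frac1{1-\tau^2\sin^22\Theta}\le e^{2\tau^2}\qquad\text{when }\tau^2\le\tfrac12 .$$
The Cauchy–Schwarz inequality now gives
$$P_\tau(A)\ge P_0(A)^2e^{-2l\tau^2}. \tag{3.3}$$
Since $2\tau^2=800\epsilon/s$, this proves (i) with $c(s,\epsilon)=p^2$.

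*Step 4: second moment procedures.* Use no noisy edges. Let $\Theta$ equal $\pi/4$ or $3\pi/4$, with $E\sin2\Theta=\tau/2$. Formula (3.2) still holds.

Suppose each angle occurs exactly $l/2$ times in the sample. The empirical second moments are then $\frac18\cos(u(\phi_i-\phi_k))$. They are unchanged by shifts and reflections of a subtree, so Step 2 applies deterministically. By Step 3, the excess error is at least $2\epsilon$. Such a sample has probability
$$\binom l{l/2}2^{-l}(1-\tau^2/4)^{l/2}\ge(l+1)^{-1}e^{-l\tau^2/4},$$
which proves (ii). $\square$

Let $\delta_T(\epsilon,l)$ be the infimum, over local convex procedures, of the worst-case probability in (1.1) for fixed estimators.

**Corollary 3.1.** *There are absolute constants $c,C>0$ such that, for every fusion network and every $0<\epsilon\le2^{-10}$, all limit points of $-l^{-1}\ln\delta_T(\epsilon,l)$ lie between*
$$c\max\{\epsilon/S,\epsilon^2\}\qquad\text{and}\qquad C\max\{\epsilon/S,\epsilon^2\}.$$

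**Proof.** The upper bound on the exponent is Theorem 3.1(i). The lower bound of order $\epsilon/S$ is Theorem 2.1. Passing up the empirically best estimator is also a local procedure, and by Hoeffding's inequality it fails with probability at most $Ne^{-l\epsilon^2/2}$. $\square$

For second moment procedures, the loss is visible at polynomially small $\delta$. If $l$ is even and $\delta\le(l+1)^{-2}$, part (ii) requires
$$l\ge\frac{s\ln(1/\delta)}{200\,\epsilon}.$$
When also $\delta\le1/N$ and $S\le2^{-10}/\epsilon$, this matches Corollary 2.1 up to an absolute constant.

## 4 Networks of Linear Combinations

Unrestricted weights allow a node to extrapolate far beyond its inputs. This can remove at most a logarithmic part of the loss.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le2^{-13}/S^2$. For every $l$ and every local linear procedure, there are a distribution with $Y=f(X)$ and fixed estimators for which the probability in (1.1) is at least*
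$$c(T,\epsilon)\exp\Big(-\frac{C\,l\epsilon\ln(2S)}{S}\Big),$$
*where $c(T,\epsilon)>0$ depends only on $T$ and $\epsilon$.*

**Proof.** For $S<6$, use (2.5). Otherwise let $s$ be the largest integer such that $sL\le S$, where $L=\lceil\log_2(42s+1)\rceil$. Then $s\ge1$, and $s$ is at least a constant multiple of $S/\ln(2S)$. Put
$$u=\sqrt{\epsilon/s},\qquad\beta=\frac{u^2}{2s},\qquad R=1+36su^2 .$$

*Step 1: a family of problems.* Generate angles as in Section 3, and include an independent fair sign $\sigma$ in $X$. Set $Y=(1+\sigma)/2$. A configuration now designates certain leaves as *active*, with outputs
$$\hat f_i=\tfrac12+\tfrac{\sigma}{6}\big(1+2\cos(\Theta_i-u\phi_i)\big).$$
All other leaves output $1/2$. The configuration has *rank $k$* if the path to each active leaf has exactly $k$ noisy edges.

Every node outputs a constant plus $\sum_iw_i(\hat f_i-\frac12)$, where the sum is over active leaves. Define the *position* of this output as
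$$z=\frac{\sum_iw_ie^{\mathrm iu\phi_i}}{\sum_iw_i},$$
with $z=\infty$ if the denominator vanishes. Shifts rotate positions, and reflections conjugate them. A linear combination of two outputs with distinct finite positions has its position on the line through them, or at $\infty$.

Suppose the rank is $k\le s$ and the root angle has density $1+\tau\sin2\Theta$, with $0\le\tau<1$. Put $\rho=(1-\beta)^k$, so that $\rho^2\ge1-u^2$. For finite $z$, define
$$q=\rho^2|z|^2\Big(1+\frac\tau2\sin(2\arg z)\Big),\qquad t=\frac13\sum_iw_i .$$
Constants are orthogonal to the terms containing $\sigma$. Conditioning on the root angle and applying Jensen's inequality therefore gives
$$I(g)\ge\frac{(1-t)^2+2qt^2}{4}\ge\frac16+\frac{q-1}{6+12q}. \tag{4.1}$$
If $z=\infty$, the same argument gives $I(g)\ge1/4$. Direct computation for an active leaf gives
$$I(\hat f_i)=\frac16+\frac{\rho\tau}{36}\sin(2u\phi_i). \tag{4.2}$$

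Say that an output *escapes* if $|z|\ge R$. If a subtree's output escapes and all other leaves are inactive, the root's output also escapes. With $\tau=0$, we then have $z=\infty$ or $q\ge(1-u^2)R^2\ge R$. By (4.1), the excess error is at least $36su^2/30>\epsilon$.

*Step 2: choosing a configuration.* Take $\tau=0$, and fix the seed and the labels. In this step, "positive probability" means probability bounded below by a positive quantity depending only on $T$ and $\epsilon$.

We claim that, for $k\le s$, every subtree of Strahler number at least $kL$ has one of the following:

- a configuration of rank at most $k$ whose output escapes with positive probability; or
- a configuration of rank $k$ with an active leaf of offset $-a$, where $2k\le a\le32k\sqrt s$, and an integer $j\in[-6k,36s)$, such that with positive probability
$$1+ju^2\le|z|\le1+(j+1)u^2,\qquad|\arg z|\le u/2. \tag{4.3}$$

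For $k=0$, activate one leaf with offset zero. The position is then $1$ or $\infty$.

For $k\ge1$, repeated splitting gives $2^L>42s$ disjoint subtrees, each of Strahler number at least $(k-1)L$. If any of them has the first alternative, make all other leaves inactive. Otherwise two have the second alternative with the same integer $j$.

Reflect the second of these two configurations, and then shift them by $-2$ and $+2$ respectively. Make the edges entering their roots noisy, and make all other leaves inactive. By Lemma 6.2, both subtree events occur with positive probability.

On this event, the two positions have moduli $r_1,r_2\in[r,r+u^2]$, where $r=1+ju^2\in[1/2,3/2]$. Their angular separation $\Delta$ lies in $[3u,5u]$. The distance $D$ from the origin to the line through them satisfies
$$D^2=\frac{r_1r_2\cos^2(\Delta/2)}{1+\dfrac{(r_1-r_2)^2}{4r_1r_2\sin^2(\Delta/2)}}\ge\frac{r^2\cos^2(5u/2)}{1+u^2}.$$
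Hence $D\ge r-6u^2\ge1-6ku^2$.

The part of this line inside the disc of radius $R$ subtends an angle of at most
$$2\arccos(D/R)\le2\arccos(1-42su^2)\le26\sqrt s\,u .$$
Thus the new output either escapes, or satisfies $1-6ku^2\le|z|<R$ and $|\arg z-nu|\le u/2$ for an integer $n$ with $|n|\le30\sqrt s$.

By the pigeonhole principle, either escape has positive probability, or one value of $n$ together with one radial interval in (4.3) does. In the latter case, reflect so that $n\ge0$, and subtract $n$ from all offsets. The distinguished leaf on the negative side then has the required offset. This proves the claim.

Apply the claim at the root with $k=s$. The possible configurations form a finite list that does not depend on $l$. Averaging over seeds and labels gives one configuration for which one of the two alternatives holds with positive probability.

*Step 3: the excess error.* The first alternative proves the theorem by Step 1. In the second, tilt with $\tau=50u$. The assumption on $\epsilon$ gives $\tau^2\le1/2$ and $2ua\le1$.

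Since $\sin(2ua)\ge3su$ and $\rho\ge0.99$, formula (4.2) shows that some leaf has error at most $1/6-\tau su/13$. On (4.3), we have
$$q\ge1-13su^2-\tau u/2\ge3/4 .$$
By (4.1), the excess error is at least
$$\frac{\tau su}{13}-\frac{13su^2+\tau u/2}{15}>su^2=\epsilon .$$
By (3.3), this occurs with probability at least $c(T,\epsilon)e^{-5000\,l\epsilon/s}$. $\square$

Consequently, as $\epsilon\to0$, a family of linear fusion networks can attain the centralized exponent within a uniform constant factor **if and only if its Strahler numbers are bounded**.

## 5 Least Squares Fusers

The natural way to apply the recipe of [1] to a network is to let each node minimize empirical error over convex combinations of its inputs. Each node then has the isolation property. This procedure loses a factor of the height of the tree, which can be much larger than $S$.

**Proposition 5.1.** *Let $T$ have height $H$, let $0<\epsilon\le1/64$, and put $h=\min\{H,\lfloor1/(64\epsilon)\rfloor\}$. For least squares fusers, there are a distribution with $Y=f(X)$ and fixed estimators for which the probability in (1.1) is at least $\frac1{144}e^{-48\,l\epsilon/h}$.*

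**Proof.** Put $u=2\sqrt{\epsilon/h}$, so that $hu\le1/4$. Use the two-point problem from Step 4 of Theorem 3.1, where now the sign $\xi=\sin2\Theta$ has mean $2u$.

Take a longest path $v_0,\dots,v_H$ from a leaf to the root. Give $v_0$ offset zero. Give offset $\min\{j,h\}$ to the leaves below $v_j$ that are not below $v_{j-1}$.

Let $\bar\xi$ be the sample mean of $\xi$. The empirical second moment for offsets $j$ and $k$ is
$$G(j,k)=\tfrac18\big(\cos((j-k)u)+\bar\xi\sin((j+k)u)\big).$$
If $\bar\xi\le-u$, then for $1\le j\le h$,
$$8\big(G(j,j-1)-G(j,j)\big)\ge-u^2/2+u^2\cos(1/2)>0 .$$
Thus the unique least squares combination of offsets $j-1$ and $j$ is the estimator with offset $j$. The root outputs offset $h$. Its error exceeds that of $v_0$ by $u\sin(2hu)/4>\epsilon$.

It remains to bound $P[\bar\xi\le-u]$. Under the law with mean $-u$, the centered sum $W=l(\bar\xi+u)$ satisfies $EW^4\le3(EW^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
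$$P[W\le0]\ge\frac{(E|W|)^2}{4EW^2}\ge\frac1{12}.$$
The chi-square divergence of this one-sample law from the law with mean $2u$ is $9u^2/(1-4u^2)\le12u^2$. Changing measure as in (3.3) gives the bound $\frac1{144}e^{-12lu^2}$. $\square$

In a serial network with $N\ge1/\epsilon$, least squares therefore needs order $\epsilon^{-2}$ examples even at $\delta=1/200$. The rule of Section 2 needs only $O(\epsilon^{-1}\ln N)$.

## 6 Conclusions

The Strahler number determines, up to absolute constants, the best error exponent of a locally trained network of convex fusers. New estimators can be incorporated one at a time, without retraining, at the optimal centralized sample size. Repeatedly combining independently fused subsystems of equal Strahler number has an unavoidable cost, even with shared randomness and unrestricted linear weights.

Three questions remain open:

1. For real weights, our bounds on the exponent differ by a factor of order $\ln(2S)$.
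2. For general procedures, the prefactors in our lower bounds are very small. They determine the exponent, but not the sample size at fixed confidence when $S$ is large.
3. Our rule uses the target precision $\epsilon$. We do not know whether one serial rule can be optimal for all $\epsilon$ simultaneously.

## Appendix

The first lemma follows from Bernstein's inequality [14, Chapter 2]. That inequality states that if $W-EW\le B$ and $\operatorname{Var}W\le v$, then the mean of $l$ independent copies exceeds $EW+\sqrt{2vx}+Bx/3$ with probability at most $e^{-lx}$.

**Lemma 6.1.** *Let $h,h'$ be fixed functions into $[0,1]$. Except with probability $3e^{-l\eta^2/12}$,*
$$I(h)-I(h')\le\hat I(h)-\hat I(h')+\eta\|h-h'\|_l+\eta^2/2,$$
$$\|h-h'\|^2\ge\tfrac34\|h-h'\|_l^2-\eta^2/8 .$$

**Proof.** Put $x=\eta^2/12$, $a=\|h-h'\|$ and $\hat a=\|h-h'\|_l$. Two applications of Bernstein's inequality give
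$$|\hat a^2-a^2|\le a\sqrt{2x}+x/3\le a^2/3+2x .$$
This implies the second assertion, as well as $a^2\le\frac32\hat a^2+3x$.

The difference of the two losses is bounded in absolute value by both $1$ and $2|h-h'|$. A third application bounds its deviation by
$$a\sqrt{8x}+2x/3\le\hat a\sqrt{12x}+6x,$$
which is the first assertion. $\square$

The second lemma is a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15]. We include a proof for completeness. It plays a role similar to that of the blowing-up lemma in zero-rate distributed detection [16].

**Lemma 6.2.** *Let $\Theta$ have $l$ independent and identically distributed coordinates. Given $\Theta$, obtain $\Theta'$ and $\Theta''$ independently by resampling each coordinate with probability $\beta\in(0,1)$. For functions $h',h''$ into $[0,1]$,*
$$E[h'(\Theta')h''(\Theta'')]\ge(Eh'\cdot Eh'')^{1/\beta}.$$

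**Proof.** Let $Kh(\theta)=E[h(\Theta')\mid\Theta=\theta]$ and $\|h\|_\beta=(Eh^\beta)^{1/\beta}$. We show that
$$E\ln Kh\ge\ln\|h\|_\beta. \tag{A.1}$$
By a limiting argument, we may assume that $h$ is bounded away from zero.

For $x>0$, put $m=(1-\beta)x+\beta$ and
$$\psi(x)=\ln m-\frac{x^\beta-1}{\beta}+\beta(x-1).$$
Then $\psi(1)=0$ and $\psi'(x)=(1-\beta)/m+\beta-x^{\beta-1}$. We use the arithmetic–geometric mean inequality in two cases:

- For $x\ge1$, it gives $(1-\beta)/m+\beta\ge m^{\beta-1}\ge x^{\beta-1}$.
- For $x\le1$, it gives $(1-\beta)/m+\beta\le1/m\le x^{\beta-1}$.

Hence $\psi\ge0$. Substituting $x=h/Eh$, integrating, and using $\ln t\le t-1$ proves (A.1) for $l=1$.

For general $l$, apply this to the first coordinate. Since $\|\cdot\|_\beta$ is concave on nonnegative functions, the averaging over the other coordinates can be moved outside this norm without increasing the result. Induction on those coordinates proves (A.1).

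Finally, Jensen's inequality gives
$$E[Kh'\,Kh'']\ge\|h'\|_\beta\|h''\|_\beta\ge(Eh'\cdot Eh'')^{1/\beta}.\qquad\square$$
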